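\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Distributed Stochastic Optimization\\ of the Regularized Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed stochastic optimization (DSO) algorithm of Matsushima, Yun, Zhang and Vishwanathan minimizes a regularized risk by parallel updates of one primal and one dual coordinate. After $T$ epochs in dimension $d$ its duality gap is $O(\sqrt{d/T})$, and $O(1/\sqrt T)$ for the $L_2$ regularizer. The original proof serializes the updates, estimates interactions between pairs of them, and needs a second round of estimates for the $L_2$ case. In this paper we obtain both rates from one three-line inequality, summed over the nonzero entries of the data matrix. The proof takes about a page and uses only convexity and the Cauchy--Schwarz inequality. It also gives explicit constants and removes a sparsity hypothesis from the $L_2$ result.
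\end{abstract}

\section{Introduction}

A linear model $w\in\mathbb R^d$ is commonly fitted to data $x_1,\dots,x_m\in\mathbb R^d$ by solving
\begin{equation}\label{eq:risk}
\min_w\ \lambda\sum_{j=1}^d\phi_j(w_j)+\frac1m\sum_{i=1}^m\ell_i(\inner{w}{x_i}),
\end{equation}
where $\lambda>0$, and the penalties $\phi_j$ and the losses $\ell_i$ are convex. Support vector machines, logistic regression and the LASSO all have this form.

Matsushima et al.\ \cite{MYZV} turn \eqref{eq:risk} into a saddle-point problem with one term for each nonzero entry of the data matrix. Their algorithm, DSO, processes entries from different rows and columns at the same time. Their main theorem bounds the duality gap independently of the number of processors.

Its proof, however, is long. The parallel run is first shown to equal a serial one. A squared distance is then expanded at every update, which leaves three error terms, two of them sums over pairs of updates. For the $L_2$ regularizer, the primal error is estimated again by a separate calculation involving a binomial expansion.

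We treat a whole epoch as one step and evaluate it at its \emph{end} point, a device from the analysis of random reshuffling \cite{MKR} (see Section~\ref{sec:related}). We then only need to know how far each coordinate can travel in an epoch, and that is a row sum or a column sum. Our contributions are:
\begin{itemize}
\item We prove the convergence theorem of \cite{MYZV} with no serial ordering, no squared-gradient terms and no sums over pairs of updates.
\item We derive its two rates from one bound. The cases differ only in a short estimate of the norm of one vector.
\item We show that the hypothesis $\sqrt{\max_i|\Omega_i|}<m$ of the $L_2$ rate can be dropped, where $|\Omega_i|$ counts the nonzero entries of $x_i$.
\end{itemize}

\section{The Saddle-Point Formulation}

We recall the setting of \cite{MYZV}. With $\ell_i^\star$ the convex conjugate of $\ell_i$, the objective in \eqref{eq:risk} is the maximum over $\alpha\in\mathbb R^m$ of
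\[
f(w,\alpha)=\lambda\sum_j\phi_j(w_j)-\frac1m\sum_i\alpha_i\inner{w}{x_i}-\frac1m\sum_i\ell_i^\star(-\alpha_i).
\]
This function is convex in $w$ and concave in $\alpha$. Throughout, norms are Euclidean and $\nabla$ denotes a derivative or a chosen subgradient.

\subsection{Stochastic Updates}

Put $\Omega=\{(i,j):x_{ij}\ne0\}$, $\Omega_i=\{j:x_{ij}\neq0\}$ and $\bar\Omega_j=\{i:x_{ij}\ne0\}$. As the decomposition in \cite{MYZV} requires, no row or column of the data is zero. Then
\[
f(w,\alpha)=\sum_{(i,j)\in\Omega}f_{ij}(w_j,\alpha_i),\qquad
f_{ij}(u,s)=\frac{\lambda\phi_j(u)}{|\bar\Omega_j|}-\frac{\ell_i^\star(-s)}{m|\Omega_i|}-\frac{s\,u\,x_{ij}}m .
\]
The convex functions $f_{ij}(\cdot,s)$ and $-f_{ij}(u,\cdot)$ have, at $u$ and at $s$ respectively, the subgradients
\begin{equation}\label{eq:grad}
g_{ij}(u,s)=\frac{\lambda\nabla\phi_j(u)}{|\bar\Omega_j|}-\frac{s\,x_{ij}}m,\qquad
h_{ij}(u,s)=-\frac{\nabla\ell_i^\star(-s)}{m|\Omega_i|}+\frac{u\,x_{ij}}m .
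\end{equation}
The update for the entry $(i,j)$, with step size $\eta$, is
\begin{equation}\label{eq:update}
(w_j,\alpha_i)\leftarrow(w_j,\alpha_i)-\eta\,\bigl(g_{ij}(w_j,\alpha_i),\,h_{ij}(w_j,\alpha_i)\bigr).
\end{equation}

\section{Parallelization}

With $p$ processors, DSO splits the rows into blocks $I_1,\dots,I_p$ and the columns into blocks $J_1,\dots,J_p$. Epoch $t\geq1$ uses the step size $\eta_t=\eta_0/\sqrt t$ and has $p$ rounds. In round $k$, processor $q$ applies \eqref{eq:update} to every entry of $\Omega$ in $I_q\times J_{q+k-1}$, with block indices taken modulo $p$. The blocks active in one round share no row or column, and each block is active in exactly one round. Hence:
\begin{quote}
(E) In each epoch every entry of $\Omega$ is processed exactly once, and updates that share a coordinate do not overlap in time.
\end{quote}
We use nothing else about the schedule.

\subsection{Convergence Analysis}

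Let $(w^0,\alpha^0)$ be the initial point and $(w^t,\alpha^t)$ the point after epoch $t$. Write $(\tilde w^T,\tilde\alpha^T)=\frac1T\sum_{t=1}^T(w^t,\alpha^t)$. The following is Theorem~1 of \cite{MYZV} with explicit constants. We spell out three conventions that appear there only in the proof: the data are bounded, the gap is taken over the bounded parameter domain, and the constant depends on the choice of $\eta_0$. Appendix~\ref{app:hyp} locates each of them in \cite{MYZV} and shows why it is needed.

\begin{theorem}\label{thm:main}
Let $c>1$, $\lambda\le c$ and $\norm{x_i}\le c$ for all $i$. Suppose that $\norm w$, $\norm\alpha$, $|\nabla\phi_j(w_j)|$ and $|\nabla\ell_i^\star(-\alpha_i)|$ are at most $c$ throughout the first $T$ epochs of DSO. Then
\begin{equation}\label{eq:main}
\varepsilon_T:=\max_{\norm{\alpha'}\le c}f(\tilde w^T,\alpha')-\min_{\norm{w'}\le c}f(w',\tilde\alpha^T)
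\le\frac1{\sqrt T}\Bigl(\frac{4c^2}{\eta_0}+32c^2R^2\eta_0\Bigr),
\end{equation}
where $R$ may be chosen as follows.
\begin{itemize}
\item[(a)] In general, $R=c\sqrt d$. Thus $\eta_0=1/(c\sqrt d)$ gives $\varepsilon_T\le36c^3\sqrt{d/T}$.
\item[(b)] If $\phi_j(s)=\frac12s^2$ for all $j$ and $\lambda\eta_0\le2$, then $R=2c+c^2\eta_0$. Thus $\eta_0=1/(2c)$, for which $\eta_t<1/\lambda$, gives $\varepsilon_T\le108c^3/\sqrt T$.
\end{itemize}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:proofs}.

\medskip
The particular step sizes are not special. If $\kappa>0$ depends only on $c$, then $\eta_0=\kappa/\sqrt d$ in (a) and $\eta_0=\kappa$ in (b) give the same rates, with constants that depend only on $c$. This includes the step sizes used in the proof in \cite{MYZV}. Part (b) assumes less than the original, which requires $\lambda\eta_t<1$ and $\sqrt{\max_i|\Omega_i|}<m$. Neither $p$ nor the partition appears in \eqref{eq:main}, so the conclusions of \cite{MYZV} about scaling with the number of processors are unchanged.

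\section{Related Work}\label{sec:related}

The closest work is \cite{MYZV}, to which the formulation, the algorithm and both rates are due. We keep two ingredients of its proof. One is the observation that an $L_2$ update shrinks $w_j$ and adds a data term, with total controlled by $v_j=\frac1m\sum_i|x_{ij}|$. The other is the final summation and averaging, which is standard \cite{Zin,NO}. Our comparison is with the arXiv text; we have not examined the proof in the conference version \cite{MYZV17}. We know of no proof of the theorem by other authors.

Comparing the iterates of one pass with a single reference point is the method of Nedi\'c and Bertsekas \cite{NB}; see \cite{Ber} for a survey. Their reference point is the start of the pass. Mishchenko, Khaled and Richt\'arik \cite{MKR} use its end, and so view an epoch of smooth minimization as an approximate implicit gradient step. Liu and Zhou \cite{LZ} extend this to arbitrary comparison points. We borrow that idea. The fact that coordinate increments can be summed in any order is used for asynchronous methods by Mania et al.\ \cite{Man}, and coordinatewise gradient bounds are familiar from AdaGrad \cite{DHS}.

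General results of this kind do not directly give Theorem~\ref{thm:main}. The classical bound \cite{NB} has the error constant $(\sum_{ij}L_{ij})^2$, where $L_{ij}$ is a Lipschitz constant of $f_{ij}$. This is at least $\lambda^2d^2$ for the $L_1$ regularizer, and at least $c^2d$ for the $L_2$ regularizer when all $x_{ij}=1/\sqrt d$. Both rates would lose a factor of at least $\sqrt d$. Our proof sums within each row and each column before squaring, which avoids the loss. The minimax results of Das, Sch\"olkopf and Muehlebach \cite{DSM} allow adversarial orders, but assume smoothness together with strong monotonicity or a two-sided Polyak--\L{}ojasiewicz condition.

\section{Discussion and Conclusion}

Both convergence rates of DSO come from one inequality per data entry and one vector $r$ that dominates the primal coordinates throughout an epoch. This vector also explains why no sparsity hypothesis is needed. Row $i$ reads the coordinates of $w$ at different times, so $\norm w\le c$ does not bound the norm of the values it reads. The proof in \cite{MYZV} bounds each value by $c$ and pays a factor $\sqrt{|\Omega_i|}$. Since $r$ dominates all of them at once, Cauchy--Schwarz applies with no such factor.

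The result holds for every schedule with property (E), even one that changes between epochs or has no synchronized rounds. As in \cite{MYZV}, boundedness of the iterates is a hypothesis, and the analysis concerns the plain update \eqref{eq:update}. It does not cover the clipping, adaptive step sizes and variance reduction used in the experiments there.

\begin{thebibliography}{99}\small
\bibitem{Ber} D.~P. Bertsekas. Incremental gradient, subgradient, and proximal methods for convex optimization: A survey. arXiv:1507.01030, 2015.
\bibitem{DSM} A.~Das, B.~Sch\"olkopf, and M.~Muehlebach. Sampling without replacement leads to faster rates in finite-sum minimax optimization. arXiv:2206.02953, 2022.
\bibitem{DHS} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12:2121--2159, 2011.
\bibitem{LZ} Z.~Liu and Z.~Zhou. On the last-iterate convergence of shuffling gradient methods. arXiv:2403.07723, 2024.
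\bibitem{Man} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.}, 27(4):2202--2229, 2017.
\bibitem{MYZV} S.~Matsushima, H.~Yun, X.~Zhang, and S.~V.~N. Vishwanathan. Distributed stochastic optimization of the regularized risk. arXiv:1406.4363, 2014.
\bibitem{MYZV17} S.~Matsushima, H.~Yun, X.~Zhang, and S.~V.~N. Vishwanathan. Distributed stochastic optimization of regularized risk via saddle-point problem. In \emph{ECML PKDD}, 2017.
\bibitem{MKR} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020.
\bibitem{NB} A.~Nedi\'c and D.~P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. \emph{SIAM J. Optim.}, 12(1):109--138, 2001.
\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Subgradient methods for saddle-point problems. \emph{J. Optim. Theory Appl.}, 142:205--228, 2009.
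\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Details of the Hypotheses}\label{app:hyp}

This appendix is not used in the proof. It shows that each of our three conventions is already used in Appendix~B of \cite{MYZV}, and that none can be deleted from Theorem~\ref{thm:main}. In the examples $m=d=\lambda=1$, $c=2$, $x_{11}=x$ and $\ell_1^\star(s)=\frac12s^2$. In the first two, $\phi_1(s)=\frac12s^2$. Then $f=\frac12w^2-x\alpha w-\frac12\alpha^2$, and epoch $t$ multiplies the complex number $w+\mathrm i\alpha$ by $1-\eta_t-\mathrm i\eta_tx$.

\paragraph{Step size.} The second lemma of that appendix sets $\eta_t=\sqrt{D/(2Ct)}$. Here $D$ bounds the squared diameter of the domain, and $C$ is of order $d$ in general and of order $1$ in the $L_2$ case. Some such choice is necessary. Take $x=1$ and $\eta_0<1$, and start at $(1,0)$. The iterates stay in the unit disc. For every fixed $T$ we have $\varepsilon_T\ge f(\tilde w^T,0)-f(0,\tilde\alpha^T)$, and the right side tends to $\frac12$ as $\eta_0\to0$.

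\paragraph{Bounded data.} The proof of the third lemma uses $\norm{x_i}\le c$, for example when it bounds $c+\frac1m\sum_i\norm w\norm{x_i}$ by $2c^2$. Without this bound, take $x\ge1/\eta_0$ and start at $(1-\eta_0-\mathrm i\eta_0x)^{-1}$, which lies in the unit disc. Then $(w^1,\alpha^1)=(1,0)$ and $\varepsilon_1\ge f(1,-1)-f(0,0)=x$, which is arbitrarily large.

\paragraph{Bounded domain.} The second lemma assumes that all parameter points, including the comparison points in the gap, lie within squared distance $D$ of one another. Without such a restriction, take $\phi_1=0$ and $x=1$, and start at $(\delta,0)$ for a small $\delta>0$. Then $\alpha^1=-\eta_0\delta\ne0$, so $\inf_{w'\in\mathbb R}f(w',\alpha^1)=-\infty$.

\section{Proofs}\label{app:proofs}

Write $z^t=(w^t,\alpha^t)$, and fix $z'=(w',\alpha')$ with $\norm{w'},\norm{\alpha'}\le c$. We may assume that every $\ell_i^\star(-\alpha_i')$ is finite, since other $\alpha'$ do not affect the maximum in \eqref{eq:main}. Put $v_j=\frac1m\sum_i|x_{ij}|$. The vector $v$ is an average of vectors of norm at most $c$, so $\norm v\le c$.

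Fix an epoch $t\le T$. Let $r_j$ be the largest of the numbers $|w_j'|$, $|u|$ and $|\nabla\phi_j(u)|$, where $u$ runs over the values taken by $w_j$ in this epoch, including $w_j^{t-1}$ and $w_j^t$. The first lemma is the only place where cases (a) and (b) differ.

\begin{lemma}\label{lem:r}
$\norm r\le R$.
\end{lemma}

\begin{proof}
In case (a), every $r_j\le c$. In case (b), $\nabla\phi_j(u)=u$. The update for $(i,j)$ multiplies $w_j$ by $1-\eta_t\lambda/|\bar\Omega_j|\in[-1,1]$ and adds $\eta_t\alpha_ix_{ij}/m$, so it increases $|w_j|$ by at most $c\eta_0|x_{ij}|/m$. Hence $r_j\le|w_j'|+|w_j^{t-1}|+c\eta_0v_j$, and $\norm r\le2c+c^2\eta_0$.
\end{proof}

The second lemma says that an epoch satisfies the inequality of an implicit gradient step, up to an error proportional to $\eta_t$.

\begin{lemma}\label{lem:epoch}
$\displaystyle f(w^t,\alpha')-f(w',\alpha^t)\le\frac1{\eta_t}\inner{z^{t-1}-z^t}{z^t-z'}+16c^2R^2\eta_t .$
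\end{lemma}

\begin{proof}
For $(i,j)\in\Omega$, define the following bounds for \eqref{eq:grad}, with their column and row sums:
\begin{align*}
a_{ij}&=\frac{\lambda r_j}{|\bar\Omega_j|}+\frac{c|x_{ij}|}m, &
A_j&=\sum_{i\in\bar\Omega_j}a_{ij}=\lambda r_j+cv_j,\\
b_{ij}&=\frac c{m|\Omega_i|}+\frac{r_j|x_{ij}|}m, &
B_i&=\sum_{j\in\Omega_i}b_{ij}\le\frac{c+\norm r\,\norm{x_i}}m .
\end{align*}
Lemma~\ref{lem:r} and $R\ge c>1$ give $\norm A\le2cR$ and $\norm B\le2cR$.

Let $(u,s)$ be the values of $(w_j,\alpha_i)$ read by the update for $(i,j)$, and put $\hat g_{ij}=g_{ij}(u,s)$ and $\hat h_{ij}=h_{ij}(u,s)$. By \eqref{eq:grad},
\begin{equation}\label{eq:slopes}
|\hat g_{ij}|,\ |g_{ij}(w_j^t,\alpha_i')|\le a_{ij},\qquad
|\hat h_{ij}|,\ |h_{ij}(w_j',\alpha_i^t)|\le b_{ij}.
\end{equation}
By (E), in the whole epoch $w_j$ therefore travels at most $\eta_tA_j$ and $\alpha_i$ travels at most $\eta_tB_i$. In particular,
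\begin{equation}\label{eq:travel}
a_{ij}|u-w_j^t|+b_{ij}|s-\alpha_i^t|\le e_{ij}:=\eta_t(a_{ij}A_j+b_{ij}B_i).
\end{equation}
It follows that
\begin{align*}
f_{ij}(w_j^t,\alpha_i')-f_{ij}(w_j',\alpha_i^t)
&\le f_{ij}(u,\alpha_i')-f_{ij}(w_j',s)+e_{ij}\\
&\le\hat g_{ij}\,(u-w_j')+\hat h_{ij}\,(s-\alpha_i')+e_{ij}\\
&\le\hat g_{ij}\,(w_j^t-w_j')+\hat h_{ij}\,(\alpha_i^t-\alpha_i')+2e_{ij}.
\end{align*}
The first line uses the subgradient inequalities for $f_{ij}(\cdot,\alpha_i')$ at $w_j^t$ and for $-f_{ij}(w_j',\cdot)$ at $\alpha_i^t$, with \eqref{eq:slopes} and \eqref{eq:travel}. The second adds those for $f_{ij}(\cdot,s)$ at $u$ and for $-f_{ij}(u,\cdot)$ at $s$. The third uses \eqref{eq:slopes} and \eqref{eq:travel} again.

Now sum over $\Omega$. The increments of a coordinate add up to its net change, so
\[
\eta_t\sum_{i\in\bar\Omega_j}\hat g_{ij}=w_j^{t-1}-w_j^t,\qquad
\eta_t\sum_{j\in\Omega_i}\hat h_{ij}=\alpha_i^{t-1}-\alpha_i^t .
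\]
This gives the inner product in the claim. The errors add up to $2\eta_t(\norm A^2+\norm B^2)\le16c^2R^2\eta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D_t=\norm{z^t-z'}^2\le8c^2$. Then
\[
2\inner{z^{t-1}-z^t}{z^t-z'}=D_{t-1}-D_t-\norm{z^{t-1}-z^t}^2\le D_{t-1}-D_t .
\]
Since $f$ is convex in $w$ and concave in $\alpha$, Jensen's inequality and Lemma~\ref{lem:epoch} give
\[
T\bigl(f(\tilde w^T,\alpha')-f(w',\tilde\alpha^T)\bigr)
\le\frac1{2\eta_0}\sum_{t=1}^T\sqrt t\,(D_{t-1}-D_t)+16c^2R^2\eta_0\sum_{t=1}^T\frac1{\sqrt t}.
\]
The first sum equals $\sum_{t=1}^T(\sqrt t-\sqrt{t-1})D_{t-1}-\sqrt T D_T$, which is at most $8c^2\sqrt T$. The second is at most $2\sqrt T$. Dividing by $T$ and maximizing over $z'$ proves \eqref{eq:main}. The bounds in (a) and (b) follow by substitution.
\end{proof}

\end{document}
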